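# Dimension-free computation of $f$-divergence gradient flows from a bounded density ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for Wasserstein gradient flows are designed to handle general $f$-divergences in high dimension. For the KL divergence, Langevin dynamics shows that this is possible. For any other divergence the flow is a quasilinear diffusion, and we study its computational complexity. Suppose that the ratio of the initial density to the target density lies in a fixed interval $[a,b]\subset(0,\infty)$ on which $f$ is analytic and $f''>0$. If this ratio can be evaluated, we compute the ratio at any later time, to root mean square error $\varepsilon$, with $\varepsilon^{-C}$ evaluations and Langevin runs. The exponent depends only on $f,a,b$, and the initial ratio need only be measurable. For log-smooth targets, and with samples of the initial law, this gives a sampler whose number of gradient evaluations is linear in the dimension $n$. Two lower bounds complement the algorithm. If the initial law is available only through samples, every such divergence other than KL requires $\Omega(2^{n/2})$ of them. If the bounds on the ratio are dropped, the quadratic porous medium flow has exponential cost even with density evaluations.

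## 1 Introduction

A Wasserstein gradient flow moves a probability distribution in the direction that decreases an objective fastest per unit of transport cost. Since the work of Jordan et al. (1998), such flows have been used to describe diffusion, to sample, and to train generative models. Grid methods compute them at a cost that is exponential in the dimension. This led Mokrov et al. (2021) and Alvarez-Melis et al. (2021) to represent the steps of the JKO scheme by neural networks.

Fan et al. (2022) extended this approach to $f$-divergences by writing the objective as a maximum over discriminators. Their algorithm sees the evolving distribution only through samples, and it scales well in experiments. They bound its sample complexity for one Gaussian example with the KL objective and leave general objectives open.

Behind that problem is a more basic one. Can *any* algorithm compute the gradient flow of a general $f$-divergence without the curse of dimensionality, and are samples enough? For KL, one sample and one Langevin run suffice, because the equation is linear. For other divergences the diffusion coefficient depends on the pointwise value of an unknown high-dimensional density.

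We answer both questions when the initial density ratio lies in a fixed interval $[a,b]\subset(0,\infty)$ on which $f''>0$. We prove three results.

i) Suppose that the initial ratio can be evaluated. For every analytic $f$, the ratio at time $T$ can be computed in mean square with $\varepsilon^{-C}$ evaluations and Langevin runs, where $C=C(f,a,b)$. The bound is independent of the dimension, the target and $T$. For $f$ of class $C^2$ the cost is $\varepsilon^{-C\log\log(1/\varepsilon)}$ (Theorem 4.1).

ii) Suppose that only samples of the initial law are given. For $f$ of class $C^3$, every divergence other than KL requires $\Omega(2^{n/2})$ samples, even for a known Gaussian target and a Lipschitz ratio (Theorem 4.3).

iii) The bounds on the ratio cannot simply be removed. Without them, the quadratic porous medium flow requires exponentially many samples and evaluations (Theorem 4.4).

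**Related works:** Caucheteux et al. (2026) give a common framework for the method of Fan et al. and its successors. Cheng et al. (2023) analyze neural JKO schemes for KL, assuming that each step is learned accurately. Deng et al. (2026) prove convergence of implicit particle methods in fixed dimension. Agazzi et al. (2026) obtain polynomial particle rates for the heat equation in dimension one.

The closest complexity results concern multilevel Picard approximation, introduced by E et al. (2021). It has polynomial cost for semilinear heat equations (Hutzenthaler et al., 2020), and a recent randomized variant treats gradient-dependent nonlinearities (arXiv:2612.44687). Neufeld et al. (2025) treat McKean–Vlasov equations whose coefficients are integrals of Lipschitz kernels against the law. These results do not cover a diffusion coefficient that depends pointwise on the density. We use their telescoping construction, and like Neufeld et al. we store whole time trajectories.

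Our fixed point equation combines $L^2$ maximal regularity (de Simon, 1964) with the perturbation principle of Campanato (1994). The nearly periodic time grid comes from parallel-in-time methods (Gander & Wu, 2019). Our time regularity estimate adapts compensated compactness for conservation laws (Tartar, 1979; Golse & Perthame, 2013). For power nonlinearities, such regularity goes back to Bénilan & Crandall (1981). The new ingredients are a version of that estimate that is uniform over space and over generators, and a recursion over time frequencies that converts it into polynomial cost.

## 2 Background

### 2.1 Wasserstein gradient flow of an $f$-divergence

Let $Q\propto e^{-V}$ be a probability measure on $\mathbb R^n$ with $\nabla V$ Lipschitz, or the uniform measure on a flat torus. Let $L=\Delta-\nabla V\cdot\nabla$ be the generator of its Langevin diffusion, which is self-adjoint on $L^2(Q)$.

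The gradient flow of $D_f(P\|Q)=\int f(dP/dQ)\,dQ$ is $\partial_tP=\nabla\cdot(P\nabla f'(dP/dQ))$. For the ratio $r_t=dP_t/dQ$ it reads

$$\partial_t r=L\phi(r),\qquad \phi(r)=rf'(r)-f(r),\qquad \phi'(r)=rf''(r).\tag{1}$$

**Example I:** The KL divergence has $\phi(r)=r$. In general, $\phi$ is affine exactly when $f$ is a multiple of $r\log r$ plus an affine function.

**Example II:** The generalized entropy $f(r)=(r^m-r)/(m-1)$ has $\phi(r)=r^m$, and (1) is a porous medium equation.

**Example III:** Twice the Jensen–Shannon divergence has $\phi(r)=\log\frac{1+r}2$.

Except in Theorem 4.4, we make the following assumption.

**Assumption A.** We have $0<a<1<b$. The function $f$ is $C^2$ on $[a,b]$ with $f''>0$. The ratio $r_0$ is a Borel function with values in $[a,b]$.

A solution of (1) is an $[a,b]$-valued curve, continuous from $(0,\infty)$ to $L^2(Q)$, such that $r_t=r_0+L\int_0^t\phi(r_s)\,ds$. The letters $c,C$ denote positive constants that depend only on $f,a,b$.

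### 2.2 Model of computation

An *evaluation* returns $r_0(x)$ at a chosen point $x$. A *Langevin run* takes $(x,s)$ and returns a sample from $e^{sL}(x,\cdot)$. Runs can be simulated exactly for Gaussian and uniform targets, and Corollary 4.2 discretizes them for the others. *Scalar operations* are real arithmetic and evaluations of fixed functions of one variable, such as $\phi^{-1}$.

## 3 Methods and algorithms

This section constructs the algorithm. All proofs are in Appendix A.

### 3.1 Reformulation as a fixed point

Fix $T>0$. Put

$$\alpha=\min_{[a,b]}\phi',\qquad \kappa=\max_{[a,b]}\phi'/\alpha,\qquad u_t=\phi(r_{Tt})/\alpha,\qquad A=-\alpha TL .$$

Let $\beta:\mathcal I\to[a,b]$ be the inverse of $\phi/\alpha$. Then $1/\kappa\le\beta'\le1$ and

$$\partial_t\beta(u)=-Au,\qquad r_T=\beta(u_1).$$

The function $g(u)=u-\beta(u)$ satisfies $0\le g'\le\theta:=1-1/\kappa$. Taking Laplace transforms in time gives

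$$u=\mathcal M\,(r_0+g(u)),\tag{2}$$

where $\mathcal M$ has symbol $p(p+A)^{-1}$ on $\operatorname{Re}p=1$. Since $A\ge0$, this operator has norm at most one on $L^2(e^{-2t}dt\,dQ)$. So (2) is a contraction in every dimension.

**Lemma 3.1.** *Equation (1) has a unique solution, and*
$$\|u_t-u_s\|^2_{L^2(Q)}\le C\log(t/s)\qquad(0<s<t).$$
*If $r_0$ is Lipschitz, then $\|r_t-r_0\|^2_{L^2(Q)}\le Ct\operatorname{Lip}(r_0)^2$.*

A contraction alone does not give polynomial cost. A Monte Carlo evaluation of $\mathcal M$ treats about $\log(1/\varepsilon)$ time scales separately, and this factor is paid at each of about $\log(1/\varepsilon)$ nested levels. The next estimate will show that distant scales interact weakly.

**Proposition 3.2.** *Let $f$ be analytic on $[a,b]$ and $\phi$ not affine. There are $B>0$ and $\gamma\in(0,1]$, depending only on $f,a,b$, such that for all $t_0\ge0$ and $0<h\le\ell$,*
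$$\int_{t_0}^{t_0+\ell}|u_{t+h}(x)-u_t(x)|\,dt\le B\ell\,(h/\ell)^\gamma\qquad\text{for $Q$-a.e. }x.$$

This regularity is caused by the nonlinearity. For the heat equation on $\mathbb R^n$ with bounded continuous datum $\psi(|x|^2/2n)$, the solution at the origin tends to $\psi(t)$ as $n\to\infty$, however rapidly $\psi$ oscillates.

### 3.2 Time grid and frequency bands

Fix an integer $J\ge3$, and let $\tau=2^{-J}$ and $N=J2^J$. Give $\mathbb R^N$ the norm
$$|v|^2=\tau\sum_{i=1}^Ne^{-2i\tau}v_i^2 .$$
Define
$$(Dv)_i=(v_i-v_{i-1})/\tau,\qquad v_0:=e^{-J}v_N.$$

In the coordinates $e^{-i\tau}v_i$ we have $D=(I-e^{-\tau}Z)/\tau$, where $Z$ is the cyclic shift. Thus $D$ is normal, and its eigenvalues satisfy $\operatorname{Re}p>1/2$ and $|p|\le2^{J+1}$. For $0\le k\le J+1$, let $\Pi_k$ be its spectral projection onto the band $2^{k-1}<|p|\le2^k$. The operator $M=D(D+A)^{-1}$ on $L^2(Q;\mathbb R^N)$ has norm at most one and commutes with each $\Pi_k$.

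A *random field* $F$ is a randomized procedure that maps a point $x$ to a vector in $\mathbb R^N$. Every call uses fresh randomness. We write $\|F\|^2=\int\mathbb E|F(x)|^2\,Q(dx)$. Scalars are identified with constant vectors, and $g$ acts coordinatewise.

Let $\bar u_i(x)$ be the average of $u_t(x)$ over $(i-1)\tau<t<i\tau$.

**Lemma 3.3.** *We have $\bar u=M(r_0+g(\bar u)-\rho)$ with $\|\rho\|\le C2^{-J/3}$.*

For $\sigma\ge0$ we use norms focused on one band $j$:
$$|v|_j^2=\sum_ke^{-2\sigma|k-j|}|\Pi_kv|^2 .$$
The corresponding norm of a random field is $\|F\|_j$. Put $\eta=(1-\theta)/5$.

**Lemma 3.4.** *There are $\sigma=\sigma(f,a,b)\ge0$ and an explicit polytope $\mathcal C\subset\mathcal I^N$, containing the constant vectors of $\mathcal I^N$ and $\bar u(x)$ for a.e. $x$, such that*
$$|g(v)-g(w)|_j\le(\theta+\eta)\,|v-w|_j\qquad(v,w\in\mathcal C,\ 0\le j\le J+1).$$
*If $f$ is analytic on $[a,b]$, then $\sigma>0$. A point of $\mathcal C$ within $|\cdot|_j$-distance $2^{-J}$ of the $|\cdot|_j$-projection onto $\mathcal C$ can be found in $\mathrm{poly}(N)$ operations.*

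### 3.3 Monte Carlo estimate of one band

The operator $R_k=2^k(2^k+A)^{-1}$ is a Markov kernel that preserves $Q$. One step of it is a Langevin run whose duration is exponential with mean $\alpha T2^{-k}$.

With $\pi=1-y+\zeta y$ and $\bar\pi=1-y+\bar\zeta y$, define coefficients $c_{m,s}$ by

$$\sum_{s=1}^{2m}c_{m,s}(\zeta)\,y^s=\zeta y\,\bar\pi\sum_{i=0}^{m-1}(1-\pi\bar\pi)^i.\tag{3}$$

The matrices $c_{m,s}(2^{-k}D)$ are real polynomials in $D$ and $D^*$. For a random field $F$, let $\widehat M_{k,m}[F](x)$ be the average of $25^m$ independent copies of
$$\sum_{s=1}^{2m}c_{m,s}(2^{-k}D)\,\Pi_kF(X_s),$$
where $X_0=x,X_1,X_2,\dots$ is a Markov chain with kernel $R_k$.

**Lemma 3.5.** $\ \|\widehat M_{k,m}[F]-\Pi_kM\,\mathbb EF\|\le2\,(4/5)^m\,\|\Pi_kF\|$.

### 3.4 The algorithm

Let $\vartheta=1-\eta=\theta+4\eta$. Choose an integer $m_*$ such that
$$4\sum_{i\ge1}\big((4/5)^{m_*}/\vartheta\big)^i\le\eta.$$
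If $\sigma>0$, choose $\omega>0$ and an integer $K$ such that
$$\vartheta^{-\omega}=e^{\sigma/2},\qquad\sum_{|d|>K}e^{-\sigma|d|/2}\le\eta.$$
If $\sigma=0$, take $K=J+1$. Let $l_*$ be the least integer with $\vartheta^{l_*}\le2^{-J/3}$, and fix a constant vector $v_*\in\mathcal C$.

The field $U_{l,j}$ below approximates $\bar u$ to order $\vartheta^l$ in the norm focused on band $j$. Only bands near $j$ receive a full Picard update. The others are supplied by lower, cheaper levels.

> **Algorithm 1: Frequency-localized multilevel Picard iteration**
>
> Set $U_{l,j}=v_*$ for $l\le0$. Set $F_{l,j}=r_0+g(U_{l,j})$ for $l\ge0$, and $F_{-1,j}=0$.
>
> **To compute $U_{l+1,j}(x)$ for $l\ge0$:**
>
> 1. For each band $k$ with $|k-j|\le K$, set
> $$Y_k=\sum_{i=1}^{l+1}\widehat M_{k,\,im_*}\big[F_{l+1-i,j}-F_{l-i,j}\big](x).$$
> 2. For each other band $k$, set $Y_k=\Pi_kU_{l-\lfloor\omega|k-j|\rfloor,\,k}(x)$.
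> 3. Return the approximate $|\cdot|_j$-projection of $\sum_kY_k$ onto $\mathcal C$ from Lemma 3.4.
>
> **Output:** Form $U=\sum_k\Pi_kU_{l_*,k}(x)$. Average $U_i$ over $1<i\tau\le1+2^{-\lfloor J/3\rfloor}$, clip the result to $\mathcal I$, and apply $\beta$. This gives $\hat r(x)$.

## 4 Theoretical results

### 4.1 Computational complexity with density evaluations

For $0<\varepsilon<1/16$, put
$$\mathcal N(\varepsilon)=\begin{cases}\varepsilon^{-C}&\text{if $f$ is analytic on }[a,b],\\ \varepsilon^{-C\log\log(1/\varepsilon)}&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Under Assumption A, for every $n$, $Q$ and $T>0$, Algorithm 1 with a suitable $J\le C\log(1/\varepsilon)$ satisfies*
$$\int\mathbb E\,|\hat r(x)-r_T(x)|^2\,Q(dx)\le\varepsilon^2 .$$
*It uses at most $\mathcal N(\varepsilon)$ evaluations, Langevin runs and scalar operations. The constant $C$ depends only on $f,a,b$.*

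No convexity of $V$, functional inequality for $Q$, or regularity of $r_0$ is needed. The polynomial bound covers Examples I–III, and also divergences for which $\phi$ is neither convex nor concave. Since $f'$ is Lipschitz on $[a,b]$, the theorem also computes the optimal discriminator $f'(r_T)$ of the variational formulation, to error $C\varepsilon$.

**Corollary 4.2.** *Under Assumption A, let $\nabla V$ be $\Lambda$-Lipschitz. One can sample within total variation $\varepsilon$ of $P_T$ using $C\log(1/\varepsilon)$ samples from $P_0$, at most $\mathcal N(\varepsilon)$ evaluations of $r_0$, and an expected number*
$$(1+n\Lambda^2T^2)\,\mathcal N(\varepsilon)$$
*of Euler steps, each with one evaluation of $\nabla V$.*

### 4.2 Samples suffice only for KL

If $\phi$ is affine, one sample from $P_0$ followed by one Langevin run has law exactly $P_T$. The next theorem shows that this case is isolated.

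**Theorem 4.3.** *Let $f,a,b$ be as in Assumption A, with $f\in C^3[a,b]$ and $\phi$ not affine. There are $T,\varepsilon_0,c,C>0$, depending only on $f,a,b$, such that the following holds for all large $n$ and the centered Gaussian target $Q$ with covariance $n^2I_n$.*

*Suppose that an algorithm accesses $P_0$ only through $S$ independent samples. Suppose also that its output is within total variation $\varepsilon_0$ of $P_T$ whenever $r_0$ is $C$-Lipschitz with values in $[a,b]$. Then $S\ge c\,2^{n/2}$.*

The algorithm may know $f$, $Q$ and $T$ and use unlimited computation. The bound therefore applies to the variational JKO method with any architecture and optimizer. It is a worst-case bound over $P_0$, so it does not contradict experiments with particular initial laws. By Theorem 4.1, these same instances need only a dimension-independent number of calls once $r_0$ can be evaluated.

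### 4.3 Unbounded ratios

Here we drop Assumption A and use the standard bounded weak solution of the porous medium equation.

**Theorem 4.4.** *Let $Q$ be uniform on $(\mathbb R/200\mathbb Z)^n$ and $f(r)=r^2-r$. There is an absolute constant $C$ such that, for every large $n$, the following holds at some time $T=T(n)$. No algorithm using at most $2^{n/3}$ samples from $P_0$ and evaluations of $r_0$ can sample within total variation $1/3$ of $P_T$ for all continuous ratios $0\le r_0\le e^{Cn\log n}$.*

## 5 Conclusion

For ratios bounded above and below, the gradient flow of every analytic $f$-divergence with $f''>0$ can be computed without the curse of dimensionality. Except for KL, samples of the initial law are not enough for this, while its density values are.

Our results have several limits. The exponent produced by the proof is large and grows with $\kappa$, so we do not propose Algorithm 1 as a practical solver. The error is averaged over $Q$. We compute the marginals of the continuous flow, and make no claim about transport maps or neural training. It remains open whether the factor $\log\log(1/\varepsilon)$ can be removed for all $C^2$ functions $f$.

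## Appendix A Proofs

Sections A.1–A.5 prove the statements of Section 3. Sections A.6 and A.7 prove the upper bounds, and Sections A.8 and A.9 the lower bounds.

### A.1 Proof of Lemma 3.1

Extend $\beta$ to a $C^1$ function on $\mathbb R$ with the same derivative bounds. For $\delta>0$, let $\mathcal L=(e^{-\delta A}-I)/\delta$ and
$$\Gamma(\psi,\chi)(x)=\frac1{2\delta}\int(\psi(y)-\psi(x))(\chi(y)-\chi(x))\,e^{-\delta A}(x,dy).$$
Write $\Gamma(\psi)=\Gamma(\psi,\psi)$. Then $\mathcal L(\psi\chi)=\psi\mathcal L\chi+\chi\mathcal L\psi+2\Gamma(\psi,\chi)$.

**The approximate equation.** The problem
$$\partial_t\beta(u)=\mathcal Lu,\qquad\beta(u_0)=r_0\tag{4}$$
is a Lipschitz ODE for $\beta(u)$ in the space of bounded Borel functions. Its Euler steps of length at most $\delta/\kappa$ preserve order and fix constants. Hence $u$ takes values in $\mathcal I$.

Let $\Psi'(s)=2s\beta'(s)$. Then
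$$2\Gamma(u)=\mathcal L(u^2)-\partial_t\Psi(u).\tag{5}$$
So $\mathcal E(t)=\int\Gamma(u_t)\,dQ$ satisfies $\int_0^\infty\mathcal E\le C$. By symmetry of $\mathcal L$,
$$\mathcal E'=-2\int\beta'(u)\,\dot u^2\,dQ\le-\frac2\kappa\|\dot u\|^2_{L^2(Q)}.$$
It follows that
$$\int_0^\infty t\,\|\dot u\|^2dt\le C,\qquad\int_0^\infty\|\dot u\|^2dt\le\frac\kappa2\,\mathcal E(0).$$
For Lipschitz $r_0$, the spectral theorem gives $\mathcal E(0)\le\alpha T\int|\nabla u_0|^2dQ$. Cauchy–Schwarz now gives both estimates of the lemma for (4), uniformly in $\delta$.

**The limit.** The solution $u^\delta$ of (4) satisfies (2) with $A$ replaced by $-\mathcal L$. The corresponding operators $\mathcal M_\delta$ have norm at most one, and they converge strongly to $\mathcal M$ by dominated convergence. Let $u$ be the unique fixed point of (2). In $L^2(e^{-2t}dt\,dQ)$,
$$\|u^\delta-u\|\le(1-\theta)^{-1}\|(\mathcal M_\delta-\mathcal M)(r_0+g(u))\|\to0.$$
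By equicontinuity, $u_t^\delta\to u_t$ for each $t>0$, and the estimates pass to the limit.

Test the integrated form of (4) against functions in the domain of $A$ and let $\delta\to0$. Self-adjointness gives $\beta(u_t)=r_0-A\int_0^tu_s\,ds$. Conversely, the Laplace transform of this identity is (2), which proves uniqueness. ∎

### A.2 Proof of Proposition 3.2

It suffices to prove the estimate for (4), uniformly in $\delta$. Indeed, along a subsequence $u^\delta(x)\to u(x)$ in $L^2_{\rm loc}(dt)$ for a.e. $x$.

The operator $R=(I-\mathcal L)^{-1}$ is a Markov kernel, and $R\mathcal L=R-I$. Fix $x$ and define the probability average
$$\langle F\rangle=\int_0^\infty e^{-t}(RF_t)(x)\,dt .$$
Then
$$|\langle\partial_tF\rangle|\le2\sup|F|,\qquad|\langle\mathcal LF\rangle|\le2\sup|F|.\tag{6}$$
By (5) and (6), $\langle\Gamma(u)\rangle\le C$. The same bound holds for every forward time shift of $u$, which is again a solution.

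**Step 1: an averaged estimate.** Let $q'=(\beta')^2$. Taylor's formula gives
$$|\partial_tq(u)-\mathcal L\beta(u)|=|\beta'(u)\mathcal Lu-\mathcal L\beta(u)|\le C\,\Gamma(u).\tag{7}$$
For $0<h\le1$, put
$$v_t=u_{t+h},\qquad W_t=\int_0^hu_{t+s}\,ds,\qquad[\beta]=\beta(v)-\beta(u),\qquad[q]=q(v)-q(u).$$
We have $\partial_tW=v-u$ and $\mathcal LW=[\beta]$. The product rules therefore give
$$(v-u)[q]-[\beta]^2=\partial_t(W[q])-\mathcal L(W[\beta])-W\big(\partial_t[q]-\mathcal L[\beta]\big)+2\Gamma(W,[\beta]).\tag{8}$$

Since $|W|\le Ch$, the averages of the first three terms on the right are $O(h)$, by (6) and (7). For the last term we use
$$\Gamma(W_t)\le h\int_0^h\Gamma(u_{t+s})\,ds,\qquad\Gamma([\beta])\le2\Gamma(u)+2\Gamma(v).$$
By Cauchy–Schwarz, its average is also $O(h)$.

The left side of (8) equals
$$\frac12\int_u^v\!\!\int_u^v(\beta'(s)-\beta'(s'))^2\,ds\,ds'.$$
This is an analytic function of $(u,v)$ near $\mathcal I^2$. It vanishes only on the diagonal, because $\beta'$ is analytic and not constant. By the Łojasiewicz inequality, it is at least $c|v-u|^\nu$ on $\mathcal I^2$ for some $\nu\ge1$. Jensen's inequality then gives
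$$\langle|v-u|\rangle\le Ch^{1/\nu}.$$

**Step 2: removing the spatial average.** The functions $[\beta]$ and $v-u$ have the same sign. Hence, for a.e. $t$,
$$\partial_t|[\beta]|=\operatorname{sgn}(v-u)\,\mathcal L(v-u)\le\mathcal L|v-u|.$$
Let $\psi(t)=te^{-2t}$ and $Y=\int_0^\infty\psi\,|v-u|\,dt$. Integrate by parts, using $\psi(0)=0$ and $|[\beta]|\le|v-u|$:
$$Y-\mathcal LY\le\int_0^\infty(\psi+|\psi'|)\,|v-u|\,dt\le C\int_0^\infty e^{-t}|v-u|\,dt.$$
Applying $R$ gives $Y(x)\le Ch^{1/\nu}$. Put $\gamma=1/(2\nu)$ and split $[0,1]$ at $h^\gamma$. We obtain
$$\int_0^1|u_{t+h}(x)-u_t(x)|\,dt\le Ch^\gamma+e^2h^{-\gamma}Y(x)\le Bh^\gamma .$$

**Step 3: scaling.** The constants do not depend on the jump rate or the Markov kernel in $\mathcal L$. Apply the last estimate to $t\mapsto u_{t_0+\ell t}$, which solves (4) with generator $\ell\mathcal L$, and use the shift $h/\ell$. ∎

### A.3 Proof of Lemma 3.3

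Let $y_i=\beta(u_{i\tau})-r_0$ for $0\le i\le N$. Then $y_0=0$ and $(y_i-y_{i-1})/\tau=-A\bar u_i$.

Put $z=e^{-J}y_N/(1-e^{-J})$. Since $e^{-J}(y_N+z)=z$, the vector $y+z$ satisfies $D(y+z)=-A\bar u$. Define
$$\rho_i=\beta(u_{i\tau})-\beta(\bar u_i)+z.$$
Then $y+z=\bar u-r_0-g(\bar u)+\rho$. Hence $(D+A)\bar u=D(r_0+g(\bar u)-\rho)$, which is the stated identity.

Lemma 3.1 gives $\|u_{i\tau}-\bar u_i\|^2_{L^2(Q)}\le C/i$. Therefore
$$\|\rho\|^2\le C\tau(1+\log N)+Ce^{-2J}\le C2^{-2J/3}.\qquad∎$$

### A.4 Proof of Lemma 3.4

If $f$ is not analytic, take $\mathcal C=\mathcal I^N$ and $\sigma=0$. If $\phi$ is affine, then $g$ is constant, and we take $\mathcal C=\mathcal I^N$ and $\sigma=1$.

In the remaining case, let $\mathcal C$ consist of the $v\in\mathcal I^N$ such that
$$\sum_{i\in G,\ i\le N-h}|v_{i+h}-v_i|\le B|G|\,(h/|G|)^\gamma$$
for all intervals $G\subset\{1,\dots,N\}$ and integers $1\le h\le|G|$. Proposition 3.2 shows that $\bar u(x)\in\mathcal C$ for a.e. $x$.

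In each case $\mathcal C$ is given by $O(N^3)$ explicit convex constraints and contains a Euclidean ball of radius $c/N$. The ellipsoid method therefore computes the approximate projection in $\mathrm{poly}(N)$ operations, for the inputs of size $\mathrm{poly}(N)$ that occur in Algorithm 1.

It remains to prove the Lipschitz bound in the last case. For $v,w\in\mathcal C$ we have $g(v)-g(w)=\mu\,(v-w)$, where $\mu$ is the diagonal matrix with entries
$$\mu_i=\int_0^1g'(w_i+s(v_i-w_i))\,ds\in[0,\theta].$$
Read indices cyclically. Since $g'$ is Lipschitz and at most $h$ indices wrap around,
$$\sum_{i\in G}|\mu_{i+h}-\mu_i|^2\le C|G|\,(h/|G|)^\gamma.\tag{9}$$

We claim that
$$\|\Pi_k\,\mu\,\Pi_l\|\le C2^{-\gamma|k-l|/2}.\tag{10}$$
As $\mu$ is self-adjoint with norm at most one, we may assume $k\ge l+6$. Pass to the coordinates $e^{-i\tau}v_i$. This leaves $\mu$ unchanged and makes $|\cdot|$ a multiple of the Euclidean norm. Put $H=2^{J-k+4}$ and $\ell=2^{J-l}$.

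Corresponding eigenvalues $z$ of $Z$ and $p$ of $D$ satisfy $|\tau p-(1-z)|\le\tau$. In band $k$ we thus have $|1-z|\ge\tau2^{k-2}=4/H$. This implies $|H^{-1}\sum_{h=1}^Hz^{-h}|\le1/2$. Consequently, for every vector $y$,
$$|\Pi_ky|\le2\max_{1\le h\le H}|Z^{-h}y-y|.\tag{11}$$

Now let $\xi=\Pi_l\xi$. In band $l$ we have $|1-z|\le2/\ell$, so $|Z^{-h}\xi-\xi|\le(2h/\ell)|\xi|$. Partition the indices into intervals $G$ of length $\ell$. Then
$$\sum_G\max_{i\in G}\xi_i^2\le\frac2\ell\sum_i\xi_i^2+2\ell\sum_i(\xi_{i+1}-\xi_i)^2\le\frac{10}\ell\sum_i\xi_i^2.\tag{12}$$
Write
$$(\mu\xi)_{i+h}-(\mu\xi)_i=\mu_{i+h}(\xi_{i+h}-\xi_i)+(\mu_{i+h}-\mu_i)\xi_i .$$
For $h\le H$, the first term has norm at most $2(H/\ell)|\xi|$. By (9) and (12), the second has norm at most $C(H/\ell)^{\gamma/2}|\xi|$. Since $H/\ell=2^{4-(k-l)}$, inequality (11) proves (10).

Let $\Omega=\sum_ke^{-\sigma|k-j|}\Pi_k$. Decompose $\Omega\mu\Omega^{-1}-\mu$ into the block diagonals $k-l=d$. The norm of each diagonal is the largest norm of its blocks. So
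$$\|\Omega\mu\Omega^{-1}\|\le\theta+C\sum_{d\ne0}(e^{\sigma|d|}-1)\,2^{-\gamma|d|/2}.$$
The sum tends to zero with $\sigma$ and does not involve $J$ or $j$. Choose $\sigma>0$ so that the right side is at most $\theta+\eta$. ∎

### A.5 Proof of Lemma 3.5

Let $p$ be an eigenvalue in band $k$ and $\lambda\ge0$ a spectral value of $A$. Put $\zeta=2^{-k}p$ and $y=2^k/(2^k+\lambda)$. Then $p/(p+\lambda)=\zeta y/\pi$.

Since $\operatorname{Re}\zeta\ge0$ and $1/2<|\zeta|\le1$,
$$1\ge|\pi|^2\ge(1-y)^2+|\zeta|^2y^2\ge1/5.$$
The polynomial (3) differs from $\zeta y/\pi$ by $(\zeta y/\pi)(1-|\pi|^2)^m$. The bias of the estimator is therefore at most $(4/5)^m\|\Pi_kF\|$.

Uniformly over these $\zeta$, the coefficients of $1-\pi\bar\pi$ are dominated by those of $2y+2y^2$. The coefficients of $\bar\pi$ are dominated by those of $1+2y$. Hence
$$\sum_s\|c_{m,s}(2^{-k}D)\Pi_k\|\le3\sum_{i<m}4^i\le4^m.$$
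If $X_0\sim Q$, then every $X_s\sim Q$. By Minkowski's inequality, one copy of the estimator has norm at most $4^m\|\Pi_kF\|$. The copies are independent given $x$, so their centered average has norm at most $4^m5^{-m}\|\Pi_kF\|$. ∎

### A.6 Proof of Theorem 4.1

**Error of the recursion.** Let $\bar F=r_0+g(\bar u)$ and $e_l=C_0\vartheta^l$. By Lemma 3.3 we can choose $C_0=C_0(f,a,b)$ so that
$$\|v_*-\bar u\|\le C_0,\qquad\|\bar F\|\le C_0,\qquad\|\rho\|+2^{-J}\le\eta\,C_02^{-J/3}.$$
We prove that
$$\|U_{l,j}-\bar u\|_j\le e_l\qquad\text{for all $j$ and all }l\le l_*.\tag{13}$$

This holds for $l\le0$. Suppose it holds up to a level $l$ with $0\le l<l_*$. Lemma 3.4 gives $\|F_{l',j}-\bar F\|_j\le(\theta+\eta)e_{l'}$ for $0\le l'\le l$. Also $\|F_{-1,j}-\bar F\|_j\le e_{-1}$. Therefore
$$\|F_{l+1-i,j}-F_{l-i,j}\|_j\le2\vartheta^{-i}e_l\qquad(1\le i\le l+1).$$

Let $\Pi=\sum_{|k-j|\le K}\Pi_k$. The means of the increments telescope to $\mathbb EF_{l,j}$. Lemma 3.5 and orthogonality of the bands give
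$$\Big\|\sum_{|k-j|\le K}Y_k-\Pi M\,\mathbb EF_{l,j}\Big\|_j\le4\sum_{i\ge1}(4/5)^{im_*}\vartheta^{-i}e_l\le\eta e_l .$$
Lemma 3.3 and Jensen's inequality give
$$\|\Pi M\,\mathbb EF_{l,j}-\Pi\bar u\|_j\le(\theta+\eta)e_l+\|\rho\|.$$
For the remaining bands, use $|\Pi_kv|\le|v|_k$ and the induction hypothesis:
$$\Big\|\sum_{|k-j|>K}(Y_k-\Pi_k\bar u)\Big\|_j\le\sum_{|d|>K}e^{-\sigma|d|}\vartheta^{-\omega|d|}e_l\le\eta e_l.$$
When $\sigma=0$ there are no such bands.

The exact projection onto $\mathcal C$ is nonexpansive for $|\cdot|_j$ and fixes $\bar u(x)$. Since $e_l\ge C_02^{-J/3}$, we conclude that
$$\|U_{l+1,j}-\bar u\|_j\le(\theta+3\eta)e_l+\|\rho\|+2^{-J}\le(\theta+4\eta)e_l=e_{l+1}.$$
This proves (13).

**Error of the output.** By (13), $\|U-\bar u\|\le C\sqrt J\,2^{-J/3}$. Let $w=2^{-\lfloor J/3\rfloor}$. Averaging over $1<i\tau\le1+w$ is a linear functional of norm at most $e^2w^{-1/2}$. Applied to $\bar u$, it gives $w^{-1}\int_1^{1+w}u_t\,dt$, which is within $C\sqrt w$ of $u_1$ by Lemma 3.1.

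Clipping and $\beta$ are $1$-Lipschitz. The root mean square error of $\hat r$ is thus at most $C\sqrt J\,2^{-J/6}$. This is at most $\varepsilon$ for some $J\le C\log(1/\varepsilon)$.

**Cost.** Let $w_l$ be the largest total number of runs, evaluations and projections in a call to $U_{l,j}$, over all $j$. Then $w_l=0$ for $l\le0$. The estimator $\widehat M_{k,m}$ visits $2m\,25^m\le50^m$ points. Hence
$$w_{l+1}\le1+(2K+1)\sum_{i=1}^{l+1}50^{im_*}(2+w_{l+1-i}+w_{l-i})+\sum_{|d|>K}w_{l-\lfloor\omega|d|\rfloor},$$
where the last sum is absent if $\sigma=0$. Set
$$\Xi=1+8(2K+1)\,50^{m_*}+\sum_{d\in\mathbb Z}2^{-\lfloor\omega|d|\rfloor},$$
with the same convention.

We show by induction that $w_l\le\Xi^l$. The middle term of the recursion is at most
$$4(2K+1)\,\Xi^{l+1}\sum_{i\ge1}(50^{m_*}/\Xi)^i\le8(2K+1)\,50^{m_*}\,\Xi^l.$$
The last term is at most $\Xi^l\sum_d2^{-\lfloor\omega|d|\rfloor}$, because $\Xi\ge2$. Adding the three terms gives $w_{l+1}\le\Xi^{l+1}$.

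Each counted step needs $\mathrm{poly}(N)$ scalar operations, and $l_*\le CJ$. The total cost is therefore $\mathrm{poly}(N)\,\Xi^{CJ}$. If $f$ is analytic, then $\sigma>0$ and $\Xi\le C$. Otherwise $\Xi\le CJ$. These are the two cases of $\mathcal N(\varepsilon)$. ∎

### A.7 Proof of Corollary 4.2

First suppose that runs are exact. Draw $X\sim P_0$ and accept it with probability $a\hat r(X)/(b\,r_0(X))\le1$. A trial succeeds with probability at least $a^2/b$, and the accepted law is proportional to $(\mathbb E\hat r)\,Q$. Since $\|\mathbb E\hat r-r_T\|_{L^1(Q)}\le\varepsilon$, this law is within total variation $\varepsilon$ of $P_T$. Stopping after $C\log(1/\varepsilon)$ trials adds an error of at most $\varepsilon$. Let $N_0$ bound the total number of runs.

For the stationary diffusion and a bounded $1$-Lipschitz function $\psi$,
$$\mathbb E(\psi(X_t)-\psi(X_0))^2=2\langle\psi,(I-e^{tL})\psi\rangle_{L^2(Q)}\le2t.$$
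Applying this to truncated coordinates gives $\mathbb E|X_t-X_0|^2\le2nt$.

Compare a run of duration $s$ with its Euler discretization of step at most $h$, both started from the same point drawn from $Q$. By Girsanov's theorem, as in Dalalyan (2017), their relative entropy is at most
$$\frac14\int_0^s\mathbb E\,|\nabla V(X_t)-\nabla V(X_{\lfloor t\rfloor})|^2dt\le\frac12\Lambda^2snh,$$
where $\lfloor t\rfloor$ is the preceding grid time.

In the exact algorithm, each run starts from a law bounded by $bQ$. Its duration is independent of the starting point and has mean at most $\alpha T$. Couple the exact and discretized algorithms run by run. By Pinsker's inequality and a union bound, they differ with probability at most $N_0b\Lambda\sqrt{\alpha Tnh}$.

Choose $h$ to make this equal to $\varepsilon$. The expected number of Euler steps is at most
$$N_0(1+\alpha T/h)\le N_0+Cn\Lambda^2T^2N_0^3\varepsilon^{-2}.$$
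Replace $\varepsilon$ by $\varepsilon/3$ and enlarge the constant in $\mathcal N$. ∎

### A.8 Proof of Theorem 4.3

We hide a sign pattern on the orthants. Samples cannot detect it, but the nonlinearity converts it into a change in the law of the first coordinate.

**The instances.** Choose $r_*$ and $\delta>0$ such that $[r_*-\delta,r_*+\delta]\subset[a,b]$ and $|\phi''|\ge c_1>0$ on this interval. Choose $s_0>0$ and a Lipschitz function $\chi:\mathbb R\to[a,b]$ that equals $r_*$ on $[-s_0,s_0]$ and has mean one under the standard normal law. This is possible for small $s_0$, because $a<1<b$.

Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^{n-2}$, and set
$$w(x)=(\cos x_1)_+\Big(1-\frac{|x_2|}{ns_0}\Big)_+\min\big(1,\min_i|y_i|\big).$$
Let $\varsigma:\{\pm1\}^{n-2}\to\{\pm1\}$ be a uniformly random odd function. Define
$$r_0^\circ(x)=\chi(x_2/n),\qquad r_0^\varsigma(x)=r_0^\circ(x)+\delta\,w(x)\,\varsigma(\operatorname{sgn}y).$$
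These functions take values in $[a,b]$ and have $Q$-mean one. They are $C$-Lipschitz, because $w$ vanishes on the boundaries of the orthants.

**The flows separate.** Let $\psi=\cos x_1$. Then $L\psi=-\psi+n^{-2}x_1\sin x_1$, so $\|L\psi+\psi\|_{L^2(Q)}\le1/n$. By (1) and Lemma 3.1, each of our flows satisfies
$$\int\psi\,dP_T=\int\psi\,dP_0+T\int\phi(r_0)\,L\psi\,dQ+O(T^{3/2}),$$
uniformly in $n$ and $\varsigma$.

The first term is the same for $r_0^\circ$ and $r_0^\varsigma$. By the symmetry $y\mapsto-y$, the coefficients of $T$ differ by
$$\frac12\int\big(\phi(r_*+\delta w)+\phi(r_*-\delta w)-2\phi(r_*)\big)L\psi\,dQ.$$
This number does not depend on $\varsigma$. Its absolute value is at least
$$\tfrac12c_1\delta^2\int w^2\cos x_1\,dQ-C/n.$$
The three factors of $w$ are independent under $Q$. The mean of $(\cos x_1)_+^3$ has a positive limit, and $Q(\min_i|y_i|\ge1)\ge1-\sqrt{2/\pi}$. So the difference is at least some $2c_2>0$ for large $n$.

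Fix $T$ so small that the two remainders total at most $c_2T$. Then
$$\mathrm{TV}(\mathbb E_\varsigma P_T^\varsigma,\,P_T^\circ)\ge c_2T/2=:3\varepsilon_0.$$

**The samples do not separate.** Under every instance, the class $\{\operatorname{sgn}y,-\operatorname{sgn}y\}$ of a sample is uniform over $2^{n-3}$ values. If $x^1,\dots,x^S$ lie in distinct classes, their signs under $\varsigma$ are independent. In that case
$$\mathbb E_\varsigma\prod_ir_0^\varsigma(x^i)=\prod_ir_0^\circ(x^i).$$
The two laws of the input therefore differ in total variation by at most the collision probability, which is at most $4S^22^{-n}$. The same bound holds for the outputs.

The triangle inequality gives $3\varepsilon_0\le2\varepsilon_0+4S^22^{-n}$. Thus $S\ge\frac12\sqrt{\varepsilon_0}\,2^{n/2}$. ∎

### A.9 Proof of Theorem 4.4

The equation is $\partial_tr=\Delta r^2$. Write $B_R$ for a ball of radius $R$ and $|B_R|$ for its volume. The Barenblatt solution of Lebesgue mass $\mu$ is
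$$\mathcal B_\mu(t,x)=\frac{(R^2-|x|^2)_+}{4(n+2)t},\qquad\mu=\frac2{n+2}\,\mathcal B_\mu(t,0)\,|B_R|.$$
In particular, $R^{n+2}$ is proportional to $\mu t$.

We use uniqueness and comparison for bounded weak solutions (Vázquez, 2007). We also use the sharp smoothing estimate: a nonnegative solution on $\mathbb R^n$ of mass $\mu$ is at most $\mathcal B_\mu(t,0)$ at time $t$ (Vázquez, 2006, Chapter 2). Recall that $|B_1|$ decays faster than any exponential in $n$.

Let $k=2^n$ and $\mu=200^n/k^2$. Choose $t_0$ and $T$ so that $\mathcal B_\mu$ has radius $1$ at time $t_0$ and radius $8$ at time $t_0+T$. Then $T\ge t_0$. Take
$$r_0=\sum_{i=1}^{k^2}\mathcal B_\mu(t_0,\cdot-z_i).$$
This is a continuous probability ratio, bounded by $200^n(n+2)/(2|B_1|)\le e^{Cn\log n}$. Let $G$ be the union of the balls of radius $8$ around the centers $z_i$. We draw the centers in two ways.

**Scattered model.** The centers are independent and uniform. With probability $1-o(1)$ they are more than $16$ apart. The bumps then evolve separately, and $P_T(G)=1$.

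**Clustered model.** Draw $k$ independent uniform hubs. Around each hub, draw $k$ independent uniform centers in a ball of radius $4$.

The datum of one cluster is supported in $B_5$ and is at most $k/(4(n+2)t_0)$. It lies below the Barenblatt solution that has radius $6$ at time $t_0/k$. Up to time $T$, its support therefore stays within radius
$$6(1+kT/t_0)^{1/(n+2)}\le96.$$
With probability $1-o(1)$ the hubs are more than $192$ apart. The clusters then evolve separately, as they would on $\mathbb R^n$.

The smoothing estimate gives
$$r_T\le\mathcal B_{k\mu}(T,0)\le8\,\mathcal B_\mu(t_0+T,0)=\frac{4(n+2)\mu}{|B_8|}.$$
The set $G$ lies within distance $12$ of the hubs. Hence
$$P_T(G)\le\frac{4(n+2)}k\Big(\frac32\Big)^n=o(1).$$

**Indistinguishability.** Let $S=\lfloor2^{n/3}\rfloor$. Give the algorithm $S$ samples at the start, each with the center of the bump from which it was drawn, and allow it $S$ evaluations.

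Except with probability $S^2/k=o(1)$, the samples come from distinct bumps in the first model and distinct clusters in the second. The revealed centers are then independent and uniform in both models. Consider the *ideal experiment* in which evaluations return the sum of the revealed bumps only. Its law is the same in both models.

Given the revealed data, each other center is uniform on the torus, apart from at most $Sk$ centers in revealed clusters. Each of those has conditional density at most $1/|B_4|$. So the probability that an evaluation in the ideal experiment meets an unrevealed bump is at most
$$S\big(Sk\,4^{-n}+k^2|B_1|\,200^{-n}\big)=o(1).$$
In both models, the real and ideal outputs therefore agree with probability $1-o(1)$.

Let $p$ be the probability that the ideal output is within distance $8$ of a revealed center. In the scattered model, it is within distance $8$ of an unrevealed center with probability at most $k^2|B_8|\,200^{-n}=o(1)$. Accuracy $1/3$ in that model thus forces $p\ge2/3-o(1)$. In the clustered model it forces $p\le1/3+o(1)$. These bounds contradict each other for large $n$. ∎
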